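# Finite-Sample Validity at Nonparametric Rates: Sharp Limits under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studentized permutation tests for equality of two conditional means at a point have exact size when the two populations coincide, and they lose no local power. The finite-sample guarantee does not cover populations that differ only in their covariates. This paper determines how far it can be extended. For an iid labelled sample with $d$ covariates, we require level $\alpha$ whenever the two conditional outcome distributions agree and the propensity score lies in a given Hölder ball of order $\gamma$. The pooled distribution of outcomes and covariates is arbitrary. Power is evaluated at regular distributions with $s$-smooth conditional means. For kernel tests with bandwidth of order $n^{-1/(2s+d)}$, the requirement can be met without losing local power if and only if $\gamma>ds/(4s+d)$. If validity must hold conditionally on the pooled sample, as it does for permutation tests, the condition becomes $\gamma>ds/(2s+d)$. We also find the minimax separation rates of both classes of tests, up to constants, for all $(\gamma,s,d)$. Below the second threshold, conditioning costs a power of $n$.

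## 1 Introduction

Permutation tests offer a guarantee that needs no regularity conditions. Bertanha and Chung (2023, henceforth BC) bring this guarantee to parameters estimated at nonparametric rates, such as a conditional mean at a point. Their test has exact size under the sharp null of identical populations (their Lemma 2.1). Under regularity conditions, it also has the limiting size and local power of the $t$-test (their Corollary 2.1).

For conditional means the sharp null is narrow. It requires equal covariate distributions, although unequal ones are a common reason to control for covariates. In a regression discontinuity design, it requires the two sides of the running variable's distribution to be mirror images. We ask how much covariate shift the finite-sample guarantee can absorb before power must be given up.

We measure the shift by the Hölder smoothness $\gamma$ of the propensity score, the probability of belonging to the first population given the covariates. As in BC, the guarantee must hold for every pooled distribution, including discrete covariates, discontinuous regressions and outcomes without moments. Power is required only at regular distributions, which have $s$-smooth means, overlap, and bounded densities and moments. With iid labels and $\gamma_1=\min(\gamma,1)$, the answer is as follows.

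| Class of tests | No loss of local power at $h\asymp n^{-1/(2s+d)}$ if and only if | Exponent $\rho$ of the minimax rate $n^{-\rho}$ |
|---|---|---|
| Valid in finite samples | $\gamma>\dfrac{ds}{4s+d}$ | $\min\Big\{\dfrac{s}{2s+d},\ \dfrac{2\gamma s}{d(\gamma+s)}\Big\}$ |
| Valid given the pooled sample | $\gamma>\dfrac{ds}{2s+d}$ | $\min\Big\{\dfrac{s}{2s+d},\ \dfrac{\gamma+\gamma_1}{d+\gamma_1(2+d/s)}\Big\}$ |

The lower bounds apply to every test in the class, and they hold at alternatives that have no covariate shift at all.

Two arguments explain the gap between the rows. A conditionally valid test must guard against a propensity score fitted to the realized outcomes. Its limit is therefore set by how well Hölder functions interpolate at $n$ random points (Lemma B.3). An unconditional test faces a propensity score that is fixed before sampling. Such a score creates bias only by aligning with oscillations of the regression function, and these leave traces in pairs of nearby observations. We turn those traces into an upper confidence bound on the bias that holds for every pooled distribution (Lemmas B.1 and B.2).

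*Related Literature*

Chung and Romano (2013), BC, and Ai and Niu (2026) combine finite-sample validity under full exchangeability with asymptotic validity under a weaker null. A known propensity score permits exact tests of conditional independence (Candès et al., 2018; Berrett et al., 2020). An unrestricted one leaves no power (Shah and Peters, 2020; Lee, Cha and Kim, 2024). Between these extremes, Kim et al. (2022) and Chen, Hore and Barber (2026) bound the excess size of local permutation tests and study their power. Guo and Rothenhäusler (2023) show that randomization tests can fail after inexact matching. To our knowledge, the limits in the table are new for this testing problem.

The closest rates concern estimation of a conditional treatment effect at a point (Kennedy et al., 2024; Hou and Li, 2026). If the smoothness of the baseline regression is formally set to zero there, the threshold becomes $ds/(2s+d)$, and the rough-design exponent of Hou and Li becomes the one in our second row. Those models allow rough regressions whatever the treatment effect, so their lower bounds do not apply to power at smooth alternatives. Our first row shows that valid tests do polynomially better below that threshold. Our second row shows that conditionally valid tests cannot, even under a uniform design.

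A gap between conditional and unconditional inference also appears in Armstrong and Kolesár (2021), who study average effects with a smooth regression and condition on covariates and treatments. Liu, Mukherjee and Robins (2020) use U-statistics to detect large bias without smoothness assumptions. Here the restriction on the propensity score lets us certify that the bias is small.

We borrow several tools. The close-pair contrasts in our conditional upper bound are the two-scale construction of Dobriban et al. (2026) and Hou and Li (2026). Local random perturbations come from Robins et al. (2009) and Kennedy et al. (2024); see also Aronow and Lopatto (2026). Multiscale tests in weak norms appear in Do Ba et al. (2011) and Tang and Yang (2023). Lee and Barber (2021) use repeated covariate values for distribution-free inference in regression.

Section 2 states the results. Section 3 applies them to BC's tests and to several covariates, and Section 4 treats confidence sets. All proofs are in the supplement.

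## 2 Theory

Let $\mathcal X\subset\mathbb R^d$ be a closed unit cube containing the origin, possibly on its boundary. We observe $n$ iid copies of $(D,X,Y)\in\{0,1\}\times\mathcal X\times\mathbb R$, where $D$ labels the population. This is BC's scheme of one sample split in two. Write $Z=(X,Y)$ and
$$p(x)=\mathbb P(D=1\mid X=x),\qquad m_k(x)=\mathbb E[Y\mid X=x,D=k],\qquad m(x)=\mathbb E[Y\mid X=x].$$
Let $g=m_1-m_0$. The hypothesis of interest is $\Delta:=g(0)=0$.

For $t>0$ and $q=\lceil t\rceil-1$, define the Hölder seminorm
$$\|u\|_t=\max_{1\le|a|\le q}\sup_x|\partial^au(x)|+\max_{|a|=q}\sup_{x\ne y}\frac{|\partial^au(x)-\partial^au(y)|}{|x-y|^{t-q}},$$
where the first term is absent if $q=0$. Fix $\gamma>0$, $L>0$ and $\alpha\in(0,1)$. Let $\mathcal N$ be the set of all distributions such that
$$\mathbb P(D=1\mid X,Y)=p(X)\quad\text{for some }p:\mathcal X\to[0,1]\text{ with }\|p\|_\gamma\le L.$$
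The distribution of $Z$ is unrestricted. Setting $L=0$ would give BC's sharp null. A test is a function $\phi$ of the sample with values in $[0,1]$, interpreted as a rejection probability.

BC's equality $\mathbb E\phi=\alpha$ cannot be usefully extended to $\mathcal N$, however small $L$ is.

**Lemma 2.1.** *If $\mathbb E_P\phi=\alpha$ for all $P\in\mathcal N$, then $\mathbb E_P\phi=\alpha$ for every $P$ under which $X$ has no atoms.*

We therefore ask for an inequality.

**Definition 2.1.** A test is *valid* if $\mathbb E_P\phi\le\alpha$ for all $P\in\mathcal N$. It is *conditionally valid* if $\mathbb E_P[\phi\mid Z_1,\dots,Z_n]\le\alpha$ almost surely for all $P\in\mathcal N$.

Since $\mathcal N$ includes discrete distributions, conditional validity applies to every configuration of the $Z_i$ and every admissible $p$. It is the kind of guarantee that BC's test has when $L=0$ and that conditional randomization tests have when $p$ is known.

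Power is studied on the following class.

**Assumption 2.1.** For constants $s>0$, $M\ge2$ and $\zeta>0$:

1. $X$ has a density $f$ with $1/M\le f\le M$ on $\mathcal X$.
2. $\|p\|_\gamma\le L$ and $1/M\le p\le1-1/M$.
3. $\|m_k\|_s\le M$ for $k=0,1$, $\ \mathbb V[Y\mid X,D]\ge1/M$, and $\mathbb E[|Y|^{2+\zeta}\mid X,D]\le M$.

We call these distributions *regular* and denote their set by $\mathcal R$. For a bandwidth $h$, put
$$N=nh^d,\qquad \kappa_{\rm v}=(n^2h^d)^{-\gamma/d},\qquad \kappa_{\rm c}=n^{-\gamma/d}.$$
The subscripts stand for valid and conditionally valid. Roughly, $\kappa_{\rm c}$ is the possible change in $p$ between typical neighbors. The smaller quantity $\kappa_{\rm v}$ is the corresponding change at the scale of the closest pair in the window $h\mathcal X$.

Our lower bounds perturb an arbitrary regular $P$ that satisfies the sharp null, with $p\equiv\lambda$. There is a function $e$ with $|e|\le1$, $\mathbb E[e(Z)\mid X]=0$ and $\mathbb E[Ye(Z)\mid X]=c_0$ for a constant $c_0>0$ (Section A.2). Fix $b\in C_c^\infty(\mathbb R^d)$ with $|b|\le1$ and $b(0)=1$. Let $P_{\delta,h}$ keep the distribution of $Z$ and set
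$$\mathbb P(D=1\mid Z)=\lambda+\delta\,b(X/h)\,e(Z).\tag{2.1}$$
The two covariate distributions remain equal, and $g(x)=c_0\delta\,b(x/h)/\{\lambda(1-\lambda)\}$.

**Example 2.1.** Under $P$, let $X$ be uniform, $Y$ a fair sign and $D$ a fair coin, all independent. Take $e(Z)=Y$. Under $P_{\delta,h}$ we have $m_1=-m_0=2\delta b(\cdot/h)$ and $\Delta=4\delta$.

**Theorem 2.1.** *Let $P\in\mathcal R$ satisfy the sharp null. There are constants $\delta_0,C>0$, not depending on $(n,\delta,h)$, such that the following hold for $0<\delta\le\delta_0$ and $n^{-1/d}\le h\le1$.*

*(a) Every valid test satisfies*
$$\mathbb E_{P_{\delta,h}}\phi\le\alpha+C\min\big\{\sqrt N\,\delta,\ (\delta/\kappa_{\rm v})^{d/\gamma}\big\}.$$

*(b) If $\gamma<d/2$, every conditionally valid test satisfies*
$$\mathbb E_{P_{\delta,h}}\phi\le\alpha+C\sqrt N\,\delta\,(\delta/\kappa_{\rm c})^{d/(2\gamma_1)}.$$

These bounds give the exact separation rates. Define
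$$\rho_0=\frac s{2s+d},\qquad \rho_{\rm v}=\min\Big\{\rho_0,\frac{2\gamma s}{d(\gamma+s)}\Big\},\qquad \rho_{\rm c}=\min\Big\{\rho_0,\frac{\gamma+\gamma_1}{d+\gamma_1(2+d/s)}\Big\}.$$

**Theorem 2.2.** *For every $\beta\in(0,1)$ there are $c,C>0$ such that the following hold for all large $n$.*

*(a) Some valid test has level $\alpha$ on $\{P\in\mathcal R:\Delta=0\}$ and power at least $1-\beta$ at every $P\in\mathcal R$ with $|\Delta|\ge Cn^{-\rho_{\rm v}}$.*

*(b) There is a $P\in\mathcal R$ with $|\Delta|\ge cn^{-\rho_{\rm v}}$ at which every valid test has power at most $\alpha+\beta$.*

*Both statements also hold for conditionally valid tests, with $\rho_{\rm c}$ in place of $\rho_{\rm v}$.*

The usual exponent $\rho_0$ is attained by valid tests exactly when $\gamma\ge ds/(4s+d)$, and by conditionally valid tests exactly when $\gamma\ge ds/(2s+d)$. Below the latter value, $\rho_{\rm c}<\rho_0$ and $\rho_{\rm c}\le2/(2+d/s+d/\gamma)$, so $\rho_{\rm c}<\rho_{\rm v}$.

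BC's power result concerns the whole local power function, which is finer than a rate. The next assumption describes the tests whose power function we try to preserve. Let $z$ be the $1-\alpha/2$ standard normal quantile.

**Assumption 2.2.** The bandwidth satisfies $N\to\infty$ and $Nh^{2s}=O(1)$. The kernel $K$ is bounded, vanishes outside $\mathcal X$, and has $\int K^2>0$. The tests $\phi_n$ and the model $\mathcal P\subset\mathcal R$ are such that, under each $P\in\mathcal P\cap\mathcal N$,
$$\phi_n-\mathbb I\{|S_n^*|>z\}\overset p\to0,\qquad S_n^*=\frac{\sum_i\{D_i-p(X_i)\}R_i^*}{\big[p(0)\{1-p(0)\}\sum_iR_i^{*2}\big]^{1/2}},$$
where $R_i^*=K(X_i/h)\{Y_i-m(X_i)\}$.

**Theorem 2.3.** *Suppose Assumption 2.2 holds.*

*(a) If $\sqrt N\kappa_{\rm v}\to0$, there are tests $\phi_n^*\le\phi_n$, valid for every $n$, such that $\mathbb E|\phi_n^*-\phi_n|\to0$ under every $P\in\mathcal P$ and under every sequence contiguous to such a $P$.*

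*(b) Suppose $\sqrt N\kappa_{\rm v}\not\to0$, and let $P\in\mathcal P$ satisfy the sharp null. For a suitable $b$ and every small enough $t>0$, the alternatives $P_{n,t}=P_{t/\sqrt N,h}$ are contiguous to $P$, and all valid tests $\phi_n^*$ satisfy*
$$\limsup_n\ \mathbb E_{P_{n,t}}[\phi_n-\phi_n^*]>0.$$
*If $\sqrt N\kappa_{\rm v}\to\infty$, then $\limsup_n\mathbb E_{P_{n,t}}\phi_n^*\le\alpha$ for every $t>0$.*

*Both statements also hold for conditionally valid tests, with $\kappa_{\rm c}$ in place of $\kappa_{\rm v}$.*

For $h\asymp n^{-1/(2s+d)}$, the conditions $\sqrt N\kappa_{\rm v}\to0$ and $\sqrt N\kappa_{\rm c}\to0$ are the strict inequalities in the table. At each threshold, the rate survives but some local power is lost.

**Remark 2.1.** Because $\phi_n^*\le\phi_n$, the new test inherits every upper bound on the size of the original one. The convergence in Theorem 2.3(a) is pointwise in $P$, like BC's asymptotic results. The power statement in Theorem 2.2(a) is uniform over $\mathcal R$.

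**Remark 2.2.** The constructions take $(\gamma,L,s)$ as known. Their constants are conservative and have not been tuned for small samples.

## 3 Applications

### 3.1 Controlled Means

BC's first application compares two regressions on a scalar covariate at an interior point, using a bias-corrected Nadaraya–Watson estimator. Here $\mathcal N$ says that the conditional distributions of $Y$ agree, while the covariate densities may differ.

In the next two corollaries, $\mathcal P$ consists of the regular distributions that satisfy BC's assumptions for the application, including consistency of their bias and variance estimators. Labels are iid and the kernel has compact support.

**Corollary 3.1.** *With $s=2$ and $h\asymp n^{-1/5}$, BC's studentized permutation test satisfies Assumption 2.2. It can be made valid without loss of local power if and only if $\gamma>2/9$, and conditionally valid without such loss if and only if $\gamma>2/5$.*

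Thus, with one covariate, BC's finite-sample level extends to any given Lipschitz ball of propensity scores at no first-order cost.

### 3.2 Discontinuity of Conditional Mean

Let the running variable $\tilde X$ lie in $[-1,1]$, with cutoff zero. Set $D=\mathbb I\{\tilde X\ge0\}$ and $X=|\tilde X|$. If $\tilde X$ has density $\tilde f$, then $p(x)=\tilde f(x)/\{\tilde f(x)+\tilde f(-x)\}$. BC's sharp null forces this ratio to be constant. The null $\mathcal N$ lets it vary, and still requires $Y$ to have the same distribution given $\tilde X=x$ and given $\tilde X=-x$.

**Corollary 3.2.** *For BC's Nadaraya–Watson test with $s=1$ and $h\asymp n^{-1/3}$, Corollary 3.1 holds with thresholds $1/5$ and $1/3$. For their local linear test with $s=2$ and $h\asymp n^{-1/5}$, the thresholds are $2/9$ and $2/5$.*

### 3.3 Several Covariates

With several covariates, the limits bind at ordinary levels of smoothness. Take $\gamma=1$, $s=2$ and a kernel test satisfying Assumption 2.2 with $h\asymp n^{-1/(4+d)}$. Conditional validity is compatible with full local power exactly when $d\le3$. Validity is compatible with it exactly when $d\le7$. For $d>4$ the best conditional rate is $n^{-4/(4+3d)}$, and for $d>8$ the best valid rate is $n^{-4/(3d)}$. Both are then slower than the usual $n^{-2/(4+d)}$.

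## 4 Confidence Sets

Following BC, we test a value $\theta$ of $\Delta$ by replacing $Y$ with $Y-\theta D$. Let $P^\theta$ be the distribution of the transformed data. Let $\mathcal C_n$ and $\mathcal C_n^*$ be the sets obtained by inverting $\phi_n$ and $\phi_n^*$ with a common uniform randomizer.

**Corollary 4.1.** *(a) Under the conditions of Theorem 2.3(a), $\mathcal C_n\subset\mathcal C_n^*$. If $P^\theta\in\mathcal N$, then $\mathbb P(\theta\in\mathcal C_n^*)\ge1-\alpha$ for every $n$. If $P^\theta\in\mathcal P$, then $\mathbb P(\theta\in\mathcal C_n^*\setminus\mathcal C_n)\to0$.*

*(b) Suppose a confidence set covers $0$ throughout $\mathcal N$ and covers $\Delta$ throughout $\mathcal R$, each with probability at least $1-\alpha$. With $\beta$ and $c$ as in Theorem 2.2 and $n$ large, its diameter is at least $cn^{-\rho_{\rm v}}$ with probability at least $1-2\alpha-\beta$ under some regular distribution.*

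## 5 Conclusion

The finite-sample level of BC's tests for conditional means extends to an infinite-dimensional family of covariate shifts without any restriction on outcomes. For iid labels and a given Hölder ball of propensity scores, we have determined exactly when this extension costs no local power, and the best separation rate otherwise. Conditioning on the pooled sample is free under the sharp null. Under covariate shift it requires more smoothness, and it loses a power of $n$ when that smoothness is absent.

---

# Supplement

*Section A proves the results in the text. Section B states and proves four auxiliary lemmas, which do not rely on Section A.*

Constants $c,C>0$ may change from line to line and never depend on $(n,h,\delta)$. For vectors, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the sum norm and $|\cdot|_\infty$ the maximum norm. We write $\mathbf D=(D_i)$ and $\mathbf p=(p(X_i))$, and call $h\mathcal X$ the window. Two standard facts are used throughout.

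**(F1)** The Taylor polynomial of $u$ at $x$, of degree $\lceil t\rceil-1$, has error at most $C\|u\|_t|y-x|^t$ at $y$. Also $|u(y)-u(x)|\le C\|u\|_t|y-x|^{\min(t,1)}$.

**(F2)** If $\ell\le1$ and $\sup|\partial^au|\le A\ell^{-|a|}$ for all $|a|\le\lceil t\rceil$, then $\|u\|_t\le CA\ell^{-t}$.

## A Proofs of Theorems and Corollaries

### A.1 Proof of Lemma 2.1 - Exact Size

We use the resampling device of Kim et al. (2022, Theorem 1). Draw $J$ observations from $P$, and let $\hat P$ be their empirical distribution. Their covariates are distinct, so some smooth $\tilde p:\mathcal X\to[0,1]$ has $\tilde p(X_j)=D_j$ for all $j$.

Keep the $Z$-marginal of $\hat P$ and use the propensity score $1/2+t(\tilde p-1/2)$, for $t\in[0,1]$. The rejection probability is a polynomial in $t$. It equals $\alpha$ for small $t$, and hence at $t=1$. Thus $\mathbb E_{\hat P}\phi=\alpha$.

Now average over the $J$ observations. Since $n$ draws from $\hat P$ repeat an index with probability at most $n^2/J$, we get $|\mathbb E_P\phi-\alpha|\le n^2/J$. Let $J\to\infty$. $\square$

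### A.2 Proof of Theorem 2.1 - Power Bounds

*The function $e$.* By the moment conditions and Hölder's inequality, $v(X):=\frac12\mathbb E[|Y-m(X)|\mid X]\ge c_0>0$. Let $\sigma=\operatorname{sign}(Y-m(X))$. Then $e=c_0(\sigma-\mathbb E[\sigma\mid X])/\{2v(X)\}$ has the stated properties.

Write $u=\delta b(\cdot/h)$ and $S=\mathcal X\cap\operatorname{supp}u$, so that $\mathbb P(X\in S)\le Ch^d$.

*Part (a).* The Kullback–Leibler divergence of $P_{\delta,h}^n$ from $P^n$ is at most $CN\delta^2$. Since $P\in\mathcal N$, Pinsker's inequality gives the first bound.

For the second, set $\ell=C_1\delta^{1/\gamma}$, with $C_1$ chosen below. It suffices to prove the bound $Cn^2h^d\ell^d$. This is trivial if $\ell>h$, because $N\ge1$, so assume $\ell\le h$.

Take $\varphi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\varphi(x-j)^2=1$. With independent fair signs $\sigma_j$, define
$$F(x)=\sum_j\sigma_j\varphi(x/\ell-j).$$
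Then $\mathbb EF(x)=0$, $\mathbb EF(x)^2=1$ and $|F|\le A:=2^{d/2}$. Define a distribution $Q_\sigma$ in three steps:

- $X$ has density $f$.
- Given $X$, the outcome has density $1+A^{-1}\mathbb I\{X\in S\}F(X)e(Z)$ relative to its conditional distribution under $P$.
- Given $Z$, the label is Bernoulli with mean $p_\sigma(X)=\lambda+Au(X)F(X)$.

By (F2), $\|p_\sigma\|_\gamma\le C\delta\ell^{-\gamma}\le L$ when $C_1$ is large. Also $0\le p_\sigma\le1$ when $\delta_0$ is small. Hence $Q_\sigma\in\mathcal N$.

For $x\in S$, averaging over the signs gives
$$\mathbb E_\sigma[(1+A^{-1}Fe)\,p_\sigma]=\lambda+ue,\qquad \mathbb E_\sigma[(1+A^{-1}Fe)(1-p_\sigma)]=1-\lambda-ue.$$
So a single observation from the mixture has distribution $P_{\delta,h}$.

If no two sample covariates in $S$ are within sup-distance $2\ell$, the values $F(X_i)$ with $X_i\in S$ involve disjoint sets of signs. Given such covariates, $\mathbb E_\sigma Q_\sigma^n$ and $P_{\delta,h}^n$ coincide. Their total variation distance is therefore at most the probability of a close pair, which is at most $Cn^2h^d\ell^d$. A valid test rejects with probability at most $\alpha$ under the mixture, which proves (a).

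*Part (b).* Apply Lemma B.3 with $\Lambda=c\kappa_{\rm c}/\delta$, and set
$$p_Z=\lambda+\sum_{i\in\mathcal G}u(X_i)e(Z_i)\psi_i.$$
For small $c$, the lemma gives $\|p_Z\|_\gamma\le L$ and $0\le p_Z\le1$. Conditional validity therefore applies to the realized $Z_i$ with propensity score $p_Z$.

This score matches (2.1) at every $i\in\mathcal G$ and equals $\lambda$ at the other observations. By Pinsker's inequality,
$$\mathbb E_{P_{\delta,h}}[\phi\mid Z_1,\dots,Z_n]\le\alpha+C\Big\{\sum_{i\notin\mathcal G}u(X_i)^2\Big\}^{1/2}.$$
The sum has expectation at most $CN\delta^2\Lambda^{-d/\gamma_1}$. Jensen's inequality completes the proof. $\square$

### A.3 Proof of Theorem 2.2 - Minimax Rates

#### A.3.1 Lower Bounds

Use Example 2.1 with $h=C_2\delta^{1/s}$. By (F2), $P_{\delta,h}\in\mathcal R$ when $C_2$ is large and $\delta$ is small. The three terms in Theorem 2.1 are, up to constants,
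$$\big(n\delta^{2+d/s}\big)^{1/2},\qquad n^2\delta^{d/s+d/\gamma},\qquad\big(n^{1+\gamma/\gamma_1}\delta^{2+d/s+d/\gamma_1}\big)^{1/2}.$$
Take $\delta=cn^{-\rho}$, where $\rho$ is $\rho_{\rm v}$ or $\rho_{\rm c}$. Then $N\to\infty$, and the term corresponding to the minimum that defines $\rho$ is at most $\beta$ for small $c$. The third term is needed only when $\rho_{\rm c}<\rho_0$, in which case $\gamma<d\rho_0<d/2$.

#### A.3.2 Reduction for the Upper Bounds

Set $\delta=n^{-\rho}$ and $h=\delta^{1/s}$. Since $\rho\le\rho_0$, we have $N^{-1/2}\le\delta$. All $O_p$ terms in Section A.3 are uniform over the regular distributions considered.

Lemma B.4 gives an estimator with $\hat\Delta-\Delta=O_p(\delta)$. Multiply any test by $\mathbb I\{|\hat\Delta|>C'\delta\}$, with $C'$ large. This preserves both kinds of validity and gives level $\alpha$ on $\{P\in\mathcal R:\Delta=0\}$. It lowers power by at most $\beta/2$ when $|\Delta|>2C'\delta$. It thus suffices to construct a valid, or conditionally valid, test with power $1-\beta/2$ when $|\Delta|\ge C_*\delta$, for a large constant $C_*$.

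Let $g_0(v)=\sum_{|a|<s}\theta_av^a$ be the Taylor polynomial of $v\mapsto g(hv)$ at zero, and let $G=|\theta|$. Then
$$C_*\delta\le|\Delta|\le G\le C,\qquad\sup_{v\in\mathcal X}|g(hv)-g_0(v)|\le C\delta,\qquad\int_{\mathcal X}g_0^2\ge cG^2.\tag{A.1}$$
The constants below do not depend on $C_*\ge1$.

#### A.3.3 A Valid Test

Here $\rho=\rho_{\rm v}$, so $\kappa_{\rm v}\le\delta$. Fit the polynomial $\hat m$ of Lemma B.4 on the first half of the sample. For each multi-index $|a|<s$, apply Lemma B.2 to the second half with
$$R=(X/h)^a\{Y-\hat m(X)\}\,\mathbb I\{X\in h\mathcal X\}.$$
This gives weights $w_a$ and a statistic $B_a$. Reject if, for some $a$,
$$|\mathbf D'w_a|>(C_0B_a+|w_a|)/\eta,$$
where $\eta$ is $\alpha/2$ divided by the number of multi-indices.

*Size.* Under $\mathcal N$, the event $|\mathbf p'w_a|>C_0B_a/\eta$ has probability at most $\eta$, by Lemma B.2(a) applied given the first half. Given all the $Z_i$, the variable $(\mathbf D-\mathbf p)'w_a$ has mean zero and variance at most $|w_a|^2$. Chebyshev's inequality and a union bound give validity.

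*Power.* Lemma B.4 and (A.1) give $\sup_{h\mathcal X}|\hat m-m|=O_p(G)$. Lemma B.2(b) then gives $B_a=O_p(\vartheta_nNG+N\delta)$, where $\vartheta_n\to0$. Also $|w_a|=O_p(\sqrt N)$, and $\sqrt N\le N\delta$.

With sums over the second-half observations in the window,
$$\mathbf D'w_a=\sum_i\{D_i-p(X_i)\}R_i-\bar R\sum_i\{D_i-p(X_i)\}+\mathbf p'w_a.$$
The second term is $O_p(\sqrt N)$. The third is $O_p(B_a)$, because Lemma B.2(a) does not require the null.

Since $\mathbb E[\{D-p(X)\}Y\mid X]=p(1-p)g$, the first term equals $\mu_a+O_p(\sqrt N)$, where
$$\mu_a=\lceil n/2\rceil h^d\int_{\mathcal X}v^a\,\{fp(1-p)g\}(hv)\,dv.$$
By (A.1), $\sum_a\theta_a\mu_a\ge N(cG^2-CG\delta)$. Hence $|\mu_a|\ge cNG$ for some $a$, if $C_*$ is large. For $C_*$ and $n$ large, this exceeds the error terms plus the critical value with probability at least $1-\beta/2$.

#### A.3.4 A Conditionally Valid Test

Here $\rho=\rho_{\rm c}$. Divide the window into $\lceil N^{1/d}\rceil^d$ cubes $I$, with centers $x_I$ and side $r$. Then $r\le n^{-1/d}$ and $r\asymp n^{-1/d}$. Put $\tau=\min(1,\delta n^{\gamma/d})^{1/\gamma_1}$ and $N_\tau=N\tau^d$. The definitions of $\tau$ and $\rho_{\rm c}$ give
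$$r^\gamma\tau^{\gamma_1}\le\delta,\qquad N_\tau\ge\delta^{-2}.$$

Draw an independent Poisson variable $n'$ with mean $n/2$. Accept if $n'>n$, and otherwise use the first $n'$ observations. Since $\mathbb P(n'>n)\to0$, we may compute power for a Poisson sample, in which distinct cubes are independent.

Let $Q$ be the dimension of the space of polynomials of degree less than $\gamma$. In a reference unit cube, fix disjoint balls $O_0,\dots,O_Q$ such that any points $v_l\in O_l$, $1\le l\le Q$, have Lagrange polynomials $\pi_l$ in this space with uniformly bounded coefficients. Small balls around a unisolvent set have this property.

Call $I$ *usable* if, after rescaling, it contains exactly $Q+2$ observations: one in each of $O_1,\dots,O_Q$, and two points $v,v'\in O_0$ with $|v-v'|\le\tau$. The rescaled Poisson intensity is bounded above and below, so each cube is usable with probability of order $\tau^d$.

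In a usable cube, let the vector $\mathbf c_I$ have entries $1$ at $v$, $-1$ at $v'$, and $\pi_l(v')-\pi_l(v)=O(\tau)$ at $v_l$. It annihilates polynomials of degree less than $\gamma$, and $2\le|\mathbf c_I|^2\le C$. Expanding $p$ at the observation corresponding to $v$ gives
$$|\mathbf c_I'\mathbf p|\le C\{(\tau r)^\gamma+\tau r^\gamma\}\le C_3\delta.$$
Set $\mathbf c_I=0$ in the other cubes.

For $|a|<s$, define $y_{I,a}=(x_I/h)^a\,\mathbf c_I'\mathbf Y$ and $T_a=\sum_Iy_{I,a}\,\mathbf c_I'\mathbf D$. Reject if, for some $a$,
$$|T_a|>C_3\delta\sum_I|y_{I,a}|+C_4\Big(\sum_Iy_{I,a}^2\Big)^{1/2}.$$

*Size.* Under $\mathcal N$, condition on $n'$ and the $Z_i$. The first term bounds the absolute mean of $T_a$, and the variance of $T_a$ is at most $C\sum_Iy_{I,a}^2$. For large $C_4$, Chebyshev's inequality gives conditional validity.

*Power.* Under a regular distribution,
$$\mathbb E[(\mathbf c_I'\mathbf D)(\mathbf c_I'\mathbf Y)\mid\text{covariates}]=O(\delta)\,\mathbb I\{I\text{ usable}\}+\sum_ic_{I,i}^2\,\{p(1-p)g\}(X_i).$$
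For $X_i\in I$, we have $g(X_i)=g_0(x_I/h)+O(\delta+Gr/h)$. Therefore
$$\sum_a\theta_a\mathbb ET_a\ge c\tau^d\sum_Ig_0(x_I/h)^2-CN_\tau G(\delta+Gr/h).$$
Since $r/h\to0$, Riemann approximation and (A.1) give $\sum_Ig_0(x_I/h)^2\ge cNG^2$. Hence $|\mathbb ET_a|\ge cN_\tau G$ for some $a$, when $C_*$ and $n$ are large.

Independence across cubes gives $\mathbb VT_a\le CN_\tau$. The critical value is $O_p(N_\tau\delta+\sqrt{N_\tau})$, and $\sqrt{N_\tau}\le N_\tau\delta$. A large $C_*$ now gives power $1-\beta/2$. $\square$

### A.4 Proof of Theorem 2.3 - Local Power

Let $\kappa$ be $\kappa_{\rm v}$ or $\kappa_{\rm c}$. Assumption 2.2 implies $h=O(n^{-1/(2s+d)})$. Under the hypothesis of part (a), the sequences
$$a_n=\sqrt N\kappa+h^{\gamma_1}\log^3n+1/\log N,\qquad\varepsilon=a_n^{1/(1+\gamma)},\qquad\eta=\varepsilon^{1/10}$$
all tend to zero. We construct $\phi_n^*$ for large $n$. For the remaining $n$, take $\phi_n^*=\alpha\phi_n$.

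#### A.4.1 Weights

Fit $\hat m$ on the first $\lfloor\varepsilon n\rfloor$ observations, and give them $R_i=w_i=0$. For the others, set $R_i=K(X_i/h)\{Y_i-\hat m(X_i)\}$. We now define weights $w$ and a bound $\bar B$, both functions of the $Z_i$.

*Valid case.* Take $w$ and $B$ from Lemma B.2, and set $\bar B=C_0B/\eta$. Then $\mathbb P(|\mathbf p'w|>\bar B)\le\eta$ throughout $\mathcal N$.

*Conditional case.* Divide the window into $\lceil(\varepsilon N)^{1/d}\rceil^d$ cubes, of side $\ell\le(\varepsilon n)^{-1/d}$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $\gamma$, evaluated at the remaining covariates in the window. Set $w=R-\Pi R$. By (F1), $|\mathbf p'w|\le\bar B:=C\ell^\gamma|w|_1$ for every admissible $p$.

In both cases we claim that, under $P\in\mathcal R\cap\mathcal N$,
$$|w-R^*|=O_p(\sqrt{\varepsilon N}),\qquad\bar B=o_p(\sqrt N).\tag{A.2}$$

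Here $g=0$, so Lemma B.4 gives $\sup_{h\mathcal X}|\hat m-m|=O_p((\varepsilon N)^{-1/2})$. Hence $|R-R^*|=O_p(\sqrt{\varepsilon N}+\varepsilon^{-1/2})$. This is $O_p(\sqrt{\varepsilon N})$ because $\varepsilon\ge1/\log N$.

In the valid case, $\sum_iR_i=O_p(\sqrt{N/\varepsilon})$, so centering changes $R$ by $O_p(\varepsilon^{-1/2})$ in norm. Lemma B.2(b) gives $\bar B=O_p(\sqrt Na_n\varepsilon^{-3/5})$.

In the conditional case, the entries of $R^*$ are independent and centered given the covariates. Thus $\mathbb E|\Pi R^*|^2\le C\,\mathbb E\operatorname{rank}\Pi\le C\varepsilon N$. Also $|w|_1=O_p(N)$, so $\bar B=O_p(\sqrt Na_n\varepsilon^{-\gamma/d})$. This proves (A.2).

#### A.4.2 The Main Test

Let $\bar D$ be the mean label in the window. Set $\chi=1$ if
$$|w|_\infty\le\eta^4|w|\quad\text{and}\quad|\mathbf D'w|>\bar B+|w|\Big(z\sqrt{\bar D(1-\bar D)+\eta}+\eta\Big),$$
and set $\chi=0$ otherwise.

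*Size.* Fix a distribution in $\mathcal N$. Condition on values of the $Z_i$ for which $w\ne0$, $|w|_\infty\le\eta^4|w|$ and $|\mathbf p'w|\le\bar B$. The window then has at least $\eta^{-8}$ observations, and $p$ varies on it by at most $Ch^{\gamma_1}\le\eta/2$. By Chebyshev's inequality, outside an event of probability at most $\eta$,
$$p(X_i)\{1-p(X_i)\}\le\bar D(1-\bar D)+\eta\quad\text{for all }X_i\in h\mathcal X.$$
Outside that event, rejection implies $|S|>z\sigma+\eta$, where $S=(\mathbf D-\mathbf p)'w/|w|$ and $\sigma^2$ is its conditional variance.

The third absolute moments of the summands of $S$ add up to at most $\eta^4$. Apply Lindeberg's replacement inequality to a smooth function that rises from $0$ to $1$ as $|x|$ goes from $z\sigma$ to $z\sigma+\eta$, with third derivative $O(\eta^{-3})$. It gives $\mathbb P(|S|>z\sigma+\eta)\le\alpha+C\eta$, with no lower bound on $\sigma$ needed. Thus $\chi$ has level $\alpha+C\eta$ on $\mathcal N$. In the conditional case this holds given the $Z_i$.

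*Equivalence.* Let $P\in\mathcal P\cap\mathcal N$. The moment conditions give
$$|R^*|^2/\mathbb E|R^*|^2\overset p\to1,\qquad\mathbb E|R^*|^2\asymp N,\qquad|R^*|_\infty=O_p(N^{1/(2+\zeta)}).\tag{A.3}$$
By (A.2) and $\sqrt\varepsilon=o(\eta^4)$, the first condition defining $\chi$ holds with probability tending to one.

Conditioning on the $Z_i$ shows that $(\mathbf D-\mathbf p)'(w-R^*)=o_p(\sqrt N)$. Also $\mathbf p'w=o_p(\sqrt N)$ and $\bar D\overset p\to p(0)$. Hence
$$\mathbf D'w/|w|=\sqrt{p(0)\{1-p(0)\}}\,S_n^*+o_p(1).$$
The Lindeberg central limit theorem, applied given the $Z_i$, shows that $S_n^*$ is asymptotically standard normal. Therefore $\chi-\mathbb I\{|S_n^*|>z\}\overset p\to0$, and so $\chi-\phi_n\overset p\to0$.

#### A.4.3 Distributions Outside the Null

List the rectangles with rational corners in $\mathbb R^{d+1}$ as $E_1,E_2,\dots$. Divide $\mathcal X$ into cubes of side $\ell'=1/\lceil n^{1/(2d)}\rceil$. Let $w^{(l)}_i$ be $\mathbb I\{Z_i\in E_l\}$ minus its sample mean within the cube containing $X_i$. For admissible $p$, (F1) gives $|\mathbf p'w^{(l)}|\le C_5n\ell'^{\gamma_1}$.

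Let $\chi'$ indicate that $|\mathbf D'w^{(l)}|>C_5n\ell'^{\gamma_1}+n^{3/4}$ for some $l\le n$. By Hoeffding's inequality, its conditional level on $\mathcal N$ is at most $2ne^{-2\sqrt n}\le\eta$.

If $P\in\mathcal R\setminus\mathcal N$, then $\mu:=\mathbb E[\{D-p(X)\}\mathbb I\{Z\in E_l\}]\ne0$ for some $l$. Let $\bar D_i$ be the mean label in the cube containing $X_i$. Then
$$\mathbb E\,\frac1n\sum_i\{\bar D_i-p(X_i)\}^2\le C(\ell'^{2\gamma_1}+n^{-1/2})\to0.$$
It follows that $n^{-1}\mathbf D'w^{(l)}=n^{-1}\sum_i(D_i-\bar D_i)\mathbb I\{Z_i\in E_l\}\overset p\to\mu$, so $\chi'\overset p\to1$.

Finally, set
$$\phi_n^*=\frac{\alpha}{\alpha+C\eta}\,\phi_n\max(\chi,\chi').$$
For large $C$ this test is valid, or conditionally valid. We have shown that $\phi_n^*-\phi_n\overset p\to0$ under each $P\in\mathcal P$. Contiguity and boundedness give the rest of part (a).

#### A.4.4 Necessity

Choose $b$ close enough to $K/\sup|K|$ in $L^2$ that $\int K(v)b(v)f(hv)\,dv\ge c$ for all $h$. The likelihood ratio of $P_{n,t}^n$ to $P^n$ has second moment at most $(1+Ct^2/n)^n$, which gives contiguity.

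Under $P_{n,t}$, the sum $\sum_i(D_i-\lambda)R_i^*$ has mean at least $ct\sqrt N$ and variance $\{\lambda(1-\lambda)+o(1)\}\mathbb E|R^*|^2$. The distribution of the $Z_i$ is unchanged, so (A.3) still holds. Lyapunov's theorem, Assumption 2.2 and contiguity give, for $0<t\le1$,
$$\liminf_n\mathbb E_{P_{n,t}}\phi_n\ge\Phi(ct-z)+\Phi(-ct-z)\ge\alpha+c't^2,$$
where $\Phi$ is the standard normal distribution function.

Suppose $\sqrt N\kappa_{\rm v}=h^\gamma N^{1/2-2\gamma/d}$ is bounded away from zero along a subsequence. Then $\gamma<d/4$. Along that subsequence, Theorem 2.1(a) bounds the power of valid tests by $\alpha+Ct^{d/\gamma}$.

If the same holds for $\sqrt N\kappa_{\rm c}=h^\gamma N^{1/2-\gamma/d}$, then $\gamma<d/2$. Theorem 2.1(b) bounds the power of conditionally valid tests by $\alpha+Ct^{1+d/(2\gamma_1)}$.

Both exponents exceed two, so power is lost for all small $t$. If $\sqrt N\kappa\to\infty$, the bounds in Theorem 2.1 tend to $\alpha$ for every $t$. $\square$

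### A.5 Proof of the Corollaries

*Corollaries 3.1 and 3.2.* Let $n_k$ and $f_k$ be the sample size and covariate density of population $k$. BC's Propositions 3.1 and 3.3 and their Section D.5 show that their estimators satisfy
$$\hat\theta_k-m_k(0)=\frac1{n_khf_k(0)}\sum_{i:D_i=k}K(X_i/h)\{Y_i-m_k(X_i)\}+o_p(N^{-1/2}),$$
where $K$ is the equivalent kernel. After rescaling $h$ by a constant, $K$ is supported in $\mathcal X$. Their standard error is consistent by assumption. By their Theorem 2.2, the permutation critical values converge in probability to $\pm z$.

Under $\mathcal P\cap\mathcal N$ we have $m_0=m_1=m$. Moreover, $n_1f_1(0)/n\overset p\to p(0)f(0)$ and $n_0f_0(0)/n\overset p\to\{1-p(0)\}f(0)$. Hence
$$\sqrt N(\hat\theta_1-\hat\theta_0)=\frac{\sum_i\{D_i-p(0)\}R_i^*}{\sqrt N\,f(0)\,p(0)\{1-p(0)\}}+o_p(1).$$
Replacing $p(0)$ by $p(X_i)$ in the numerator changes the ratio by $O_p(h^{\gamma_1})$. By (A.3), the studentized statistic is $S_n^*+o_p(1)$. This verifies Assumption 2.2.

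For $h\asymp n^{-1/5}$, we have $\sqrt N\kappa_{\rm v}\asymp n^{(2-9\gamma)/5}$ and $\sqrt N\kappa_{\rm c}\asymp n^{2/5-\gamma}$. For $h\asymp n^{-1/3}$, the orders are $n^{(1-5\gamma)/3}$ and $n^{1/3-\gamma}$. Theorem 2.3 gives the thresholds.

*Corollary 4.1.* Part (a) is Theorem 2.3(a) applied to the transformed data. For part (b), rejecting when the set excludes zero is a valid test. At the distribution in Theorem 2.2(b), the set therefore contains both $0$ and $\Delta$ with probability at least $1-2\alpha-\beta$. $\square$

## B Auxiliary Lemmas

The first lemma bounds a sum with unknown coefficients by an observable statistic. Part (a) needs no moment condition.

**Lemma B.1.** *Let $\xi_1,\dots,\xi_n$, $n\ge2$, be iid vectors in $\mathbb R^k$, each with at most one nonzero coordinate. Fix $A>0$, and let $\bar\xi_i=\xi_i\mathbb I\{|\xi_i|\le A\}$. Define*
$$U=\sum_{i\ne j}\bar\xi_i'\bar\xi_j,\qquad V=\sum_{i\ne j}(\bar\xi_i'\bar\xi_j)^2,\qquad\Gamma=\sqrt k\big(|U|^{1/2}+V^{1/4}+A\big)+\sum_i|\xi_i-\bar\xi_i|.$$

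*(a) For every fixed $\theta\in[-1,1]^k$ and $t\ge1$,*
$$\mathbb P\Big(\Big|\sum_i\theta'\xi_i\Big|>12t\,\Gamma\Big)\le3/t.$$

*(b) Suppose every coordinate $l$ satisfies $n|\mathbb E\xi_{1l}|\le C_1N\mu_0/k$ and $n\,\mathbb E\xi_{1l}^2\le C_1N/k$. If $A=\sqrt Nk^{-1/4}$, then $\mathbb E\Gamma\le C(N\mu_0+\sqrt Nk^{1/4})$, where $C$ depends only on $C_1$.*

*Proof.* Let $\mu=\mathbb E\bar\xi_1$, $\nu_l=\mathbb E\bar\xi_{1l}^2$ and $\omega=|\nu|$. Since only one coordinate is nonzero,
$$\mathbb E(\mu'\bar\xi_1)^2=\sum_l\mu_l^2\nu_l\le\omega|\mu|^2,\qquad\mathbb E(\bar\xi_1'\bar\xi_2)^2=\omega^2.$$
The U-statistic $\hat U=U/\{n(n-1)\}$ has mean $|\mu|^2$, and Hoeffding's variance formula gives
$$\mathbb V\hat U\le4\omega|\mu|^2/n+4\omega^2/n^2.\tag{B.1}$$

Put $y=\sqrt{t\omega/n}$. With probability at least $1-1/t$, we have $|\mu|^2\le|\hat U|+2|\mu|y+2y^2$, and hence
$$|\mu|\le|\hat U|^{1/2}+3\sqrt{t\omega/n}.\tag{B.2}$$

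Next apply (B.2) to the coordinatewise squares of the $\bar\xi_i$. Their mean has norm $\omega$, their vector of second moments has norm at most $A^2\omega$, and their U-statistic is $\hat V=V/\{n(n-1)\}$. So, with probability at least $1-1/t$, we have $\omega\le\hat V^{1/2}+3\sqrt{tA^2\omega/n}$. This implies
$$n\omega\le\sqrt{8V}+9tA^2.\tag{B.3}$$

Finally, $\mathbb V(\theta'\bar\xi_1)\le|\nu|_1\le k\omega$. With probability at least $1-1/t$,
$$\Big|\sum_i\theta'\bar\xi_i\Big|\le\sqrt k\big(n|\mu|+\sqrt{tn\omega}\big).$$
By (B.2) and (B.3), the right side is at most $\sqrt k\{\sqrt{2|U|}+4\sqrt t\,(8V)^{1/4}+12tA\}$. Adding back the truncated terms proves (a).

For (b), truncation changes $n\,\mathbb E\xi_{1l}$ by at most $C_1N/(kA)$. Thus
$$\sqrt k\,n|\mu|\le C(N\mu_0+N/A),\qquad n\omega\le CN/\sqrt k,\qquad\mathbb E\sum_i|\xi_i-\bar\xi_i|\le CN/A.$$
By (B.1), $\mathbb E|U|\le C(n^2|\mu|^2+n\omega)$. Also $\mathbb EV\le n^2\omega^2$. Jensen's inequality and $N/A=\sqrt kA=\sqrt Nk^{1/4}$ give the result. $\square$

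**Lemma B.2.** *Let $h\le1$ and $N=nh^d\ge2$. Consider between $2$ and $n$ iid copies of $Z$. Let $R_i=R(Z_i)$ for a fixed function $R$ that vanishes when $X\notin h\mathcal X$. Let $\bar R$ be the mean of the $R_i$ in the window (zero if it is empty), and set $w_i=R_i-\bar R\,\mathbb I\{X_i\in h\mathcal X\}$. There are a statistic $B$ of the $(X_i,R_i)$ and a constant $C_0=C_0(d,\gamma,L)$ with the following properties.*

*(a) For every distribution of $Z$, every fixed $p$ with $\|p\|_\gamma\le L$, and every $\eta\in(0,1)$,*
$$\mathbb P(|\mathbf p'w|>C_0B/\eta)\le\eta.$$

*(b) If $f\le M$, $|\mathbb E[R\mid X]|\le\mu_0$ and $\mathbb E[R^2\mid X]\le M'$, then*
$$\mathbb EB\le C\{\vartheta_n(N\mu_0+\sqrt N)+N\kappa_{\rm v}\},\qquad\vartheta_n=h^{\gamma_1}\log^3n,$$
*where $C$ depends only on $(d,\gamma,M,M')$.*

*Proof.* Let $J$ be the least integer with $2^{Jd}\ge N^2$. For $0\le j\le J$, divide the window into $k_j=2^{jd}$ cubes $I$ of side $\ell_j=h2^{-j}$, with centers $x_I$. For $|a|<\gamma$, let $\xi_i^{j,a}\in\mathbb R^{k_j}$ have coordinates
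$$R_i\,\{(X_i-x_I)/\ell_j\}^a\,\mathbb I\{X_i\in I\}.$$
Let $\Gamma_{j,a}$ be the statistic of Lemma B.1 for these vectors, with $A=\sqrt Nk_j^{-1/4}$. Put $H_0=h^{\gamma_1}$ and $H_j=\ell_j^\gamma$ for $j\ge1$. Define
$$B=\sum_{j=0}^J(J-j+1)^2H_j\sum_{|a|<\gamma}\Gamma_{j,a}+H_J\sum_i|R_i|+H_0\Big|\sum_iR_i\Big|.$$

(a) Since $\sum_iw_i=0$, (F1) gives
$$|\mathbf p'w|\le\Big|\sum_i\{p(X_i)-p(0)\}R_i\Big|+CH_0\Big|\sum_iR_i\Big|.$$
Let $p_j$ be the piecewise Taylor approximation of $p$ at the level-$j$ centers, and let $p_{-1}=p(0)$. On the window,
$$p-p(0)=\sum_{j=0}^J(p_j-p_{j-1})+(p-p_J).$$
By (F1), $|p-p_J|\le CH_J$ and $|p_j-p_{j-1}|\le CH_j$.

On each level-$j$ cube, $p_j-p_{j-1}$ is a polynomial in $(x-x_I)/\ell_j$. By equivalence of norms, its coefficients are at most $CH_j$. Therefore
$$\sum_i(p_j-p_{j-1})(X_i)R_i=CH_j\sum_{|a|<\gamma}\sum_i\theta_{j,a}'\xi_i^{j,a}$$
for nonrandom $\theta_{j,a}\in[-1,1]^{k_j}$. Apply Lemma B.1(a) with $t=6Q(J-j+1)^2/\eta$, where $Q$ is the number of multi-indices. The failure probabilities add up to at most $\eta$.

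(b) Lemma B.1(b) gives $\mathbb E\Gamma_{j,a}\le C(N\mu_0+\sqrt N2^{jd/4})$. Since $J\le C\log n$ and $H_j\le H_0$, the terms involving $\mu_0$ and the term $j=0$ contribute at most $C\vartheta_n(N\mu_0+\sqrt N)$. The rest of the double sum is bounded by a multiple of
$$h^\gamma\sqrt N\sum_{j=1}^J(J-j+1)^2\,2^{j(d/4-\gamma)}.$$
If $\gamma\ge d/4$, this is at most $C\vartheta_n\sqrt N$. If $\gamma<d/4$, it is at most $Ch^\gamma\sqrt N\,2^{J(d/4-\gamma)}\le CN\kappa_{\rm v}$.

For the last two terms of $B$, use $H_J\le\kappa_{\rm v}$, $\ \mathbb E\sum_i|R_i|\le CN$ and $\mathbb E|\sum_iR_i|\le C(N\mu_0+\sqrt N)$. $\square$

The next lemma supplies the interpolating functions for the conditional lower bound.

**Lemma B.3.** *Let $\gamma<d/2$, and let $X_1,\dots,X_n$ be iid with density at most $M$. For each $\Lambda>0$ there are a set $\mathcal G\subset\{1,\dots,n\}$ and smooth functions $\psi_i$, $i\in\mathcal G$, determined by the covariates, such that:*

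1. *$\psi_i(X_j)=\mathbb I\{i=j\}$ for all $i\in\mathcal G$ and $j\le n$.*
2. *If $\psi=\sum_{i\in\mathcal G}c_i\psi_i$ with $|c_i|\le1$, then $\sup|\psi|\le C\Lambda$ and $\|\psi\|_\gamma\le C\Lambda n^{\gamma/d}$.*
3. *$\mathbb P(i\notin\mathcal G\mid X_i)\le C\Lambda^{-d/\gamma_1}$.*

*Proof.* If $\Lambda<1$, take $\mathcal G$ empty. Otherwise let $r=n^{-1/d}$. Fix a smooth $\varphi$ with $\varphi(0)=1$, supported in the open ball of radius $1/2$.

*Case $\gamma\le1$.* Put $\ell=r\Lambda^{-1/\gamma}$. Let $i\in\mathcal G$ if no other point lies within $\ell$ of $X_i$, and set $\psi_i=\varphi((\cdot-X_i)/\ell)$. The supports are disjoint, so (F2) gives property 2. The exclusion probability is at most $Cn\ell^d=C\Lambda^{-d/\gamma}$.

*Case $\gamma>1$.* Let $k=\lfloor\gamma\rfloor+1$, so that $\gamma<k\le d$ and $d\ge3$. For a set $E$ of at most $k$ nonzero vectors, consider the polynomials of degree at most $k$ that equal one at the origin and vanish on $E$. Let $W(E)$ be the least possible maximum absolute coefficient of such a polynomial. It increases with $E$, and $W(\emptyset)=1$.

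We first show that, for $v_1,\dots,v_j$ independent and uniform on the ball of radius two, with $1\le j\le k$,
$$\mathbb P\big(W(\{v_1,\dots,v_j\})>x\big)\le Cx^{-d}\quad\text{for all }x>0.\tag{B.4}$$

Write $v_l=t_l\omega_l$ in polar form. Let $(\omega_l^*)$ be the basis dual to $(\omega_l)$ in their span, and let $\Theta=\max_l|\omega_l^*|$. Two admissible polynomials in $y$ are
$$\prod_l(1-y'\omega_l/t_l)\qquad\text{and}\qquad1-\sum_ly'\omega_l^*/t_l.$$
Their coefficients are at most $C\prod_lt_l^{-1}$ and $C\Theta\max_lt_l^{-1}$, respectively. Hence
$$W\le C\max_l\frac{F_l}{t_l},\qquad F_l=\min\Big\{\Theta,\prod_{l'\ne l}t_{l'}^{-1}\Big\}.$$

The variable $F_l$ is independent of $t_l$, and $\mathbb P(t_l<y)\le y^d$. So the probability in (B.4) is at most $Cx^{-d}\sum_l\mathbb EF_l^d$. Radii and directions are independent, which gives
$$\mathbb EF_l^d\le\mathbb E\Theta^{1/2}\prod_{l'\ne l}\mathbb E\,t_{l'}^{-(d-1/2)}.$$
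The radial moments are finite. Moreover, $|\omega_l^*|^{-1}$ is the distance from $\omega_l$ to the span of the other directions. It is at least $|\omega_l'\nu|$ for a unit vector $\nu$ orthogonal to that span. Given the other directions, $\omega_l'\nu$ has a bounded density, so $\mathbb E\Theta^{1/2}<\infty$. This proves (B.4).

Now let $l_i$ be the least $l\ge0$ such that fewer than $k$ other points lie within $r2^{-l}$ of $X_i$. Put $r_i=r2^{-l_i}$, and let $E_i$ be the set of vectors $(X_j-X_i)/r_i$ for those points. Let $i\in\mathcal G$ if $W(E_i)\le\Lambda2^{-l_i\gamma}$. In that case set
$$\psi_i=(\varphi\pi_i)((\cdot-X_i)/r_i),$$
where the polynomial $\pi_i$ attains $W(E_i)$. Property 1 is immediate. Also $\sup|\psi_i|\le C\Lambda$, and (F2) gives $\|\psi_i\|_\gamma\le CW(E_i)r_i^{-\gamma}\le C\Lambda r^{-\gamma}$.

No point lies in more than $k$ supports. Indeed, among the supports containing it, take one with the largest $r_i$. The centers of all the others lie within $r_i$ of $X_i$, so there are fewer than $k$ of them. Any derivative or difference quotient of $\psi$ thus involves at most $2k$ terms, which gives property 2.

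It remains to prove property 3. Suppose $i\notin\mathcal G$ and $l_i=l\ge1$. By minimality of $l$, the set $E_i$ extends to a set of $k$ rescaled sample points in the ball of radius two, and this set has $W>\Lambda2^{-l\gamma}$. A union bound over $k$-tuples and (B.4) bound the probability of this event, given $X_i$, by
$$C\{nM(r2^{-l})^d\}^k(\Lambda2^{-l\gamma})^{-d}\le C\Lambda^{-d}\,2^{-ld(k-\gamma)}.$$
For $l_i=0$, the same argument with tuples of sizes $1,\dots,k-1$ gives $C\Lambda^{-d}$. Since $k>\gamma$, summing over $l$ proves property 3. $\square$

The last lemma is the usual bound for local least squares.

**Lemma B.4.** *Using $n'$ observations, with $n'h^d\to\infty$, let $\hat m$ be the least squares polynomial of degree less than $s$ for $Y$ on $X$ in the window. Let $\hat m_k$ be the same fit restricted to $D=k$. Set a fit to zero if it is not unique. Uniformly over $\mathcal R$,*
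$$\sup_{h\mathcal X}|\hat m_k-m_k|=O_p\big(h^s+(n'h^d)^{-1/2}\big),$$
$$\sup_{h\mathcal X}|\hat m-m|=O_p\Big(h^s+(n'h^d)^{-1/2}+\sup_{h\mathcal X}|g|\Big).$$

*Proof.* Use the monomials of $X/h$ as regressors, and divide the normal equations by $n'h^d$. By the bounds on $f$ and $p$, the mean of the Gram matrix has eigenvalues bounded away from zero. Its entries have variance $O(1/(n'h^d))$, so its inverse is $O_p(1)$.

Subtract from $Y$ the Taylor polynomial of $m_k$ at zero. The right side of the normal equations for $\hat m_k$ then has mean $O(h^s)$ and variance $O(1/(n'h^d))$. With (F1), this gives the first claim. For $\hat m$, subtract the Taylor polynomial of $m_0$ and use $|m-m_0|\le|g|$. $\square$
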